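# The Worst Case of the Sampled Pattern Matching Predictor on Individual Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Sampled Pattern Matching* (SPM) predictor of Jacquet, Szpankowski and Apostol takes a fraction $\alpha$ of the longest repeated suffix as its context, and lets the earlier occurrences of this context vote on the next symbol. It was designed for mixing sources. We ask how much of its performance carries over to individual sequences, for prediction of one symbol and any fixed $0<\alpha<1$.

Fix a finite alphabet and a number of states $S$. We prove that, over all strings on which some $S$-state predictor makes at most $m$ mistakes, the largest number of mistakes of SPM is $(1+o(1))\,m\log_2 m$. A logarithmic loss also occurs at positive error rates. For every sufficiently small $p$ we construct a binary sequence, depending on $\alpha$, that has all the limiting block frequencies of the Bernoulli($p$) source and on which SPM has error rate at least $c_\alpha\, p\log_2(1/p)$. A constant predictor has error rate $p$ on this sequence. Thus SPM does not attain the finite-state predictability within any constant factor.

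**Index Terms:** Universal prediction, individual sequences, pattern matching, context selection, finite-state predictability, mistake bounds, normal sequences.

## 1 Introduction

A universal predictor should work when little is known about its input. In the probabilistic version of this requirement, the input comes from an unknown source and the predictor competes with one that knows the source. In the deterministic version, the input is arbitrary and the predictor competes with the best member of a reference class [3, 5, 11].

Jacquet, Szpankowski and Apostol [7] obtained the SPM predictor by modifying a rule of Ehrenfeucht and Mycielski [4]. Their main theorem asserts that its redundancy is $O(n^{-\nu})$ for some $\nu>0$, provided that $\alpha>\frac12$ and the source is stationary with sufficiently fast $\psi$-mixing. The algorithm itself involves no probabilities, so one may hope to extend its optimality to the deterministic setting. We show that this fails by an unbounded factor, and we determine the worst-case number of mistakes asymptotically.

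We use the reference class of Feder, Merhav and Gutman [5]. An *$S$-state predictor* starts in a state $\sigma_1$, guesses $f(\sigma_j)$ for the symbol $x_j$, and moves to $\sigma_{j+1}=\delta(\sigma_j,x_j)$. Let $m_S(x_1^n)$ be the least number of mistakes that such a predictor makes on $x_1^n$. The *finite-state predictability* of an infinite sequence $x$ is
$$
\pi(x)=\lim_{S\to\infty}\limsup_{n\to\infty}\frac{m_S(x_1^n)}{n}.
$$
SPM combines a majority vote with a longest match. Taken separately, these two ingredients behave very differently.

**Example 1:** *A Vote without Pattern Matching* (cf. [3, 5])

No deterministic predictor attains $\pi(x)$ for every $x$. It always fails on the binary sequence built to contradict it, while one of the two constant predictors fails at most half of the time. This explains a factor of two, but no more. A majority vote over all past symbols makes at most $2m+1$ mistakes on a binary string with $m$ ones, since it can miss a zero only while it has seen at most $m$ zeros. The same argument applies context by context when contexts have a fixed length. Randomizing near ties removes the factor of two asymptotically. ■

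**Example 2:** *Pattern Matching without a Vote*

The Ehrenfeucht–Mycielski rule copies the symbol that followed the latest earlier occurrence of the longest repeated suffix. Run it on $0^N10^N$. After the prefix $0^N10^k$, with $1\le k<N$, the longest repeated suffix is $0^k$, and its latest earlier occurrence is followed by 1. The rule therefore makes at least $N-1$ mistakes, while a constant predictor makes one. ■

We prove that SPM lies strictly between these cases. For a fixed alphabet and fixed $S$, its number of mistakes is bounded in terms of $m=m_S(x_1^n)$ alone, and the best such bound is asymptotic to $m\log_2m$ (Theorem 1). The leading constant does not depend on $\alpha$, $S$ or the alphabet.

The extremal strings in that theorem are exponentially long in $m$, so they say nothing about error rates. Theorem 2 gives sequences with the block frequencies of a biased memoryless source on which the error rate of SPM exceeds $\pi(x)$ by an arbitrarily large factor. The wrong symbol wins these votes by a margin that we may prescribe, so randomizing near ties does not help.

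The closest earlier mistake bound known to us is due to Kosoy [9] (see also Avnery [1]). Her predictor votes over occurrences of the current LZ77 phrase and makes $O(z\log n)$ mistakes on a string with $z$ phrases. Its context keeps the same left end throughout a phrase, so the halving argument (cf. [10]) applies. In SPM the left end keeps moving, and new voters keep entering. Controlling them is the main step of our upper bound.

Other context selection rules, combined with randomized decisions, do attain $\pi(x)$ on every binary sequence. Examples are incremental parsing [5] and the context trees of Ziv and Merhav [12]. Jordon and Moser [8] constructed a normal sequence on which the related compressor PPM\* does *better* than every finite-state compressor. Our sequence has the opposite effect on SPM. Like theirs, it concatenates enumerations of longer and longer words, an idea that goes back to Champernowne [2].

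Section 2 defines the predictor and states the results. Section 3 contains the proofs, which do not use the theorem of [7].

## 2 Main Results

Throughout, $0<\alpha<1$ is fixed, the alphabet has size $V\ge2$, and $\log$ means $\log_2$.

### 2.1 The Predictor

We consider prediction of one symbol, the case $K=1$ of [7]. Having read $x_1^t$, SPM proceeds as follows.

1. It finds the length $D_t$ of the longest suffix of $x_1^t$ that also has an occurrence ending before $t$.
2. It puts $k_t=\lceil\alpha D_t\rceil$ and $s_t=t-k_t+1$. The **context** is $x_{s_t}^t$. Its occurrences that end before $t$, overlapping or not, are the **markers**.
3. Each marker votes for the symbol that follows it. The prediction $\hat x_{t+1}$ is a symbol with the most votes.

Ties, and predictions when $D_t=0$, are resolved arbitrarily, with the convention $D_0=0$. All our results hold for every such choice. A *mistake at time $t$* means $\hat x_{t+1}\ne x_{t+1}$. We write $M_\alpha(x_1^n)$ for the number of mistakes at times $0\le t<n$.

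The next example shows that the same few voters can mislead SPM many times.

**Example 3:** *Reusing a Set of Wrong Voters*

Let $d,P\ge1$. Put $\ell_j=d\lceil3/\alpha\rceil^j$ for $j\ge0$, and $H=\ell_P+1$. The first part of our string consists of $2^{d-b}$ copies of the word $0^H10^{b-1}1$ for each $b=1,\dots,d$. We call $b$ the class of this word. The second part is
$$
0^{\ell_1}1\,0^{\ell_2}1\cdots0^{\ell_P}1\,0^d.
$$

Suppose SPM has read the $j$th one of the second part and then $b-1$ zeros, where $1\le b\le d$. The next symbol is 0. The suffix $0^{\ell_j}10^{b-1}$ occurs in the first part, while $10^{\ell_j}1$ is new. Hence $D_t=\ell_j+b$, and the context is $0^a10^{b-1}$ with
$$
a\ge\alpha\ell_j-d\ge3\ell_{j-1}-d>\ell_{j-1}\ge d.
$$
The markers are therefore located exactly at the first ones of the words of class at least $b$. They cast $2^{d-b}$ votes for 1 and $2^{d-b}-1$ votes for 0. Thus SPM makes at least $dP$ mistakes on a string with $P+2(2^d-1)$ ones. ■

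### 2.2 Worst-Case Performance of the SPM

Define
$$
M^*_{\alpha,S}(m)=\sup\{M_\alpha(x_1^n):\ n\ge1,\ m_S(x_1^n)\le m\}.
$$
Our first result says that Example 3 is asymptotically extremal.

**Theorem 1** *Fix $0<\alpha<1$, $V\ge2$ and $S\ge1$. As $m\to\infty$,*
$$
m\log m-m\log\log m-O(m)\ \le\ M^*_{\alpha,S}(m)\ \le\ m\log m+O\!\left(\frac{m\log m}{\sqrt{\log\log m}}\right). \tag{1}
$$
*The implied constants may depend on $\alpha$, $V$ and $S$.*

For a binary word $w$ with $j$ ones, let $P_p(w)=p^j(1-p)^{|w|-j}$. An infinite binary sequence is *$p$-normal* if every word $w$ occurs in it with limiting frequency $P_p(w)$. Such a sequence has $\pi(x)\le p$.

**Theorem 2** *For every $0<\alpha<1$ there is $c_\alpha>0$ with the following property. Let $\lambda\ge2$ be an integer, and let $p>0$ be sufficiently small in terms of $\alpha$ and $\lambda$. Then there is a $p$-normal sequence $x$ for which the set*
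$$
\{t:\ x_{t+1}=0,\ \text{and more than a fraction } 1-1/\lambda \text{ of the markers vote for } 1\}
$$
*has lower density at least $c_\alpha\,p\log_\lambda(1/p)$. In particular, for $\lambda=2$,*
$$
\pi(x)\le p\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{M_\alpha(x_1^n)}{n}\ge c_\alpha\,p\log\frac1p. \tag{2}
$$

**Remark.** The loss is caused by the choice of context. Replace Step 3 by any randomized rule that predicts 1 with probability at least $\beta>0$ whenever more than a fraction $1-1/\lambda$ of the votes are for 1. Its expected error rate on $x$ is still at least $\beta c_\alpha\,p\log_\lambda(1/p)$. This covers the randomization of [5], as well as copying the vote of a uniformly chosen marker.

**Remark.** By Theorem 1, the error rate of SPM tends to zero whenever $m_S(x_1^n)=o(n/\log n)$ for some fixed $S$. That theorem gives no useful bound when $m_S(x_1^n)$ is linear in $n$. We do not prove an upper bound matching (2), and we make no attempt to optimize $c_\alpha$.

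## 3 Proofs of the Main Results

### 3.1 A Road-map to the Proofs

A string that a finite-state machine predicts well consists of periodic stretches separated by $O(m)$ *defects*. The reader may think of runs of zeros separated by ones. Contexts that contain no defect cause only $O(m)$ mistakes. For any other mistake, we extend the context leftwards to the start of the periodic stretch in which it begins, and ask how many wrong voters still match. There are two cases, which we first describe informally.

**Property 1 (Halving property)** *If nearly all wrong voters still match, the mistake nearly halves the number of earlier occurrences of the extended context. This can happen only about $\log m$ times per stretch.*

**Property 2 (Charging property)** *Otherwise the mistake can be charged to a wrong voter that no longer matches. The total of these charges is $o(m\log m)$.*

Lemmas 4–6 make these statements precise.

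For Theorem 2 we must repeat the effect of Example 3 without exponentially long gaps. The context must be long enough to exclude the earlier victims of a set of wrong voters, and short enough to include those voters. The next property, proved in Lemma 8, provides this control.

**Property 3 (Context steering property)** *A single symbol can be placed so as to fix where the longest match begins. This also fixes where the context begins, to within $O(\log(1/p))$ positions.*

We apply this device at many places in each long block. Random offsets and a fixed random background then give the sequence Bernoulli block frequencies.

### 3.2 Defects and Periodic Contexts

In Sections 3.2–3.4 we fix a string $x_1^n$ and an $S$-state predictor that makes at most $m$ mistakes on it.

**Lemma 1** *The sequence $s_t$ is nondecreasing and takes each value at most $\lceil1/(1-\alpha)\rceil$ times.*

**Proof.** Deleting the last symbol of a repeated suffix shows that $D_{t+1}\le D_t+1$. Hence $k_{t+\Delta}\le k_t+\lceil\alpha\Delta\rceil$, and so $s_{t+\Delta}-s_t\ge\lfloor(1-\alpha)\Delta\rfloor$. ∎

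Put $r=2S$. Call a word *periodic* if it has a period at most $S$. A position $j\in[1,n]$ is *regular* if $j>r$ and $x_{j-r}^j$ is periodic. Otherwise it is a *defect*. Let $\mu$ be the number of defects. For a defect $j$, let $a(j)$ and $b(j)$ be the numbers of consecutive regular positions immediately before and immediately after $j$.

Part (i) of the next lemma is a weak form of the theorem of Fine and Wilf [6].

**Lemma 2** *(i) A word of length $r$ has at most one periodic extension by one symbol on the right, and at most one on the left. Consequently, a word of length greater than $r$ is periodic if all its factors of length $r+1$ are periodic.*

*(ii) We have $\mu\le(3S+1)(m+1)$, and at most $m$ defects satisfy $a(j)\ge3S$.*

**Proof.** (i) Let $|w|=r$, and suppose $wc$ and $wc'$ have periods $\rho,\rho'\le S$. Then
$$
c=w_{r+1-\rho}=w_{r+1-\rho-\rho'}=w_{r+1-\rho'}=c'.
$$
Left extensions are symmetric. For the consequence, continue the first factor of length $r+1$ with its period. By uniqueness, this continuation reproduces the whole word.

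(ii) Suppose $j>3S$ and the finite-state predictor is correct at positions $j-3S,\dots,j$. On this interval its states follow the fixed map $\sigma\mapsto\delta(\sigma,f(\sigma))$. After $S$ steps they lie on a cycle of length at most $S$, so $j$ is regular.

Every defect therefore lies in an interval $[e,e+3S]$, where $e$ is either 0 or the position of a mistake. Each such interval contains at most one defect with $a(j)\ge3S$, and the interval with $e=0$ contains none. ∎

Call a mistake of SPM at time $t$ *trivial* if $t+1$ is a defect or $k_t<r$. In the second case $D_t<l_0:=\lceil r/\alpha\rceil$, so either $t<l_0$ or the suffix of length $l_0$ is appearing for the first time. The number of trivial mistakes is thus at most
$$
\mu+l_0+V^{l_0}. \tag{3}
$$

At a nontrivial mistake, Lemma 2(i) shows that a marker votes for $x_{t+1}$ exactly when the position following it is regular. Let $\mathcal R_t$ be the set of these *right voters*. Let $\mathcal W_t$ be the set of *wrong voters*, namely the markers followed by a defect. There is at least one marker and a wrong symbol wins, so
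$$
|\mathcal W_t|\ge\max\{1,|\mathcal R_t|\}. \tag{4}
$$

**Lemma 3** *There are at most $3r\mu$ nontrivial mistakes for which $[s_t+r,t]$ contains no defect.*

**Proof.** Let $w$ be the context of such a mistake. Every defect $j$ immediately preceded by $w$ has $a(j)\ge|w|-r$. Let $n_w$ be the number of these defects, in all of $x_1^n$, that satisfy $a(j)<|w|$. A defect is counted for at most $r$ lengths, so $\sum_wn_w\le r\mu$.

Suppose a wrong voter is followed by a defect $j$ with $a(j)\ge|w|$. By Lemma 2(i), the word $x_{j-|w|-r}^{j-1}$ has a period $\rho\le S$. Hence $w$ also ends at $j-1-\rho$ and at $j-1-2\rho$. These two occurrences are followed by positions in the regular run just before $j$. They are therefore right voters, and different defects $j$ give different right voters. Thus
$$
|\mathcal W_t|\le n_w+\tfrac12|\mathcal R_t|.
$$
Together with (4), this gives $|\mathcal R_t|\le2n_w$ and $n_w\ge1$.

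Each earlier nontrivial mistake with context $w$ supplies a distinct member of $\mathcal R_t$. So $w$ is the context of at most $2n_w+1\le3n_w$ nontrivial mistakes. Summing over $w$ proves the lemma. ∎

### 3.3 Halving and Charging Properties

Consider a nontrivial mistake for which $[s_t+r,t]$ contains a defect. Let $i$ and $j$ be the first and last defects in this interval. We call $u=x_{i-r}^j$ the *core*, denote this occurrence of it by $o_t$, and put
$$
a_t=i-s_t-r,\qquad b_t=t-j.
$$
If $o$ is any occurrence $x_{i'-r}^{j'}$ of $u$, then $i'$ and $j'$ are defects. Write $a(o)=a(i')$ and $b(o)=b(j')$. In particular,
$$
a(o_t)\ge a_t,\qquad b(o_t)>b_t.
$$

By Lemma 2(i), an occurrence $o$ extends to an occurrence of the context if and only if $a(o)\ge a_t$ and $b(o)\ge b_t$. We may therefore identify markers with occurrences of the core. Writing $o<o_t$ when $o$ is earlier than $o_t$, we have
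$$
\begin{aligned}
\mathcal W_t&=\{o<o_t:\ a(o)\ge a_t,\ b(o)=b_t\},\\
\mathcal R_t&=\{o<o_t:\ a(o)\ge a_t,\ b(o)>b_t\}.
\end{aligned}\tag{5}
$$

**Definition 1** *Fix an integer $q\ge2$, and let $\mathcal W_t^-=\{o\in\mathcal W_t:\ a(o)<a(o_t)\}$. The mistake is a* halving mistake *if $|\mathcal W_t^-|\le|\mathcal W_t|/q$, and a* split mistake *otherwise.*

**Lemma 4** *The number of halving mistakes is at most*
$$
m\left(1+\frac{\log\mu}{\log(2-1/q)}\right)+3S\mu\left\lceil\frac1{1-\alpha}\right\rceil.
$$

**Proof.** Group the mistakes by their first defect $i$. If $a(i)<3S$, then $s_t$ lies in $[i-r-a(i),\,i-r]$ and has at most $3S$ possible values. By Lemma 1, all such defects together contribute at most the second term.

By Lemma 2(ii), at most $m$ other defects remain. Fix one of them, $i$. For $t\ge i$, let $N_t$ be the number of occurrences of $x_{i-a(i)-r}^{\,t}$ that start before $i-a(i)-r$. The sequence $N_t$ is nonincreasing. It is at most $\mu$, because each occurrence has a defect at the position corresponding to $i$.

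At a halving mistake with first defect $i$, the number $N_t$ counts the markers with $a(o)\ge a(o_t)$, and $N_{t+1}$ counts the right voters among them. By (4),
$$
N_t-N_{t+1}=|\mathcal W_t\setminus\mathcal W_t^-|\ge(1-1/q)\max\{1,N_{t+1}\}.
$$
Thus $N_t\ge1$ and $N_{t+1}\le N_t/(2-1/q)$. This can happen at most $1+\log\mu/\log(2-1/q)$ times. ∎

Let $n(u)$ be the number of occurrences of $u$ in $x_1^n$. Let $n(u,b)$ be the number of those that are followed by exactly $b$ regular positions and then by a defect.

**Lemma 5** *For each $u$ and $b$, at most $q\,n(u,b)$ split mistakes have core $u$ and $b_t=b$.*

**Proof.** Process these mistakes in order of time. We charge the mistake at time $t$ to a member of $\mathcal W_t^-$ that has been charged fewer than $q$ times. Every member of $\mathcal W_t^-$ is counted by $n(u,b)$, so it suffices to show that such a member always exists.

Suppose an earlier mistake, at time $t'$, was charged to some $o\in\mathcal W_t^-$. Then $o\in\mathcal W_{t'}^-$ as well, so
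$$
a(o_{t'})>a(o)\ge a_t.
$$
Moreover $b(o_{t'})>b$ and $o_{t'}<o_t$. By (5), $o_{t'}\in\mathcal R_t$. Since $b$ is fixed, different times $t'$ give different occurrences $o_{t'}$.

The total charge already placed on $\mathcal W_t^-$ is therefore at most
$$
|\mathcal R_t|\le|\mathcal W_t|<q\,|\mathcal W_t^-|.
$$
Some member of $\mathcal W_t^-$ has thus been charged fewer than $q$ times. ∎

Summing Lemma 5 over all pairs $(u,b)$ would give only $O(q\mu^2)$. We use it for the rare continuations of a core, and count the frequent ones directly.

**Lemma 6** *For every $L>1$, the number of split mistakes is at most*
$$
2\mu L+\frac{q\,\mu\log\mu}{\log L}.
$$

**Proof.** Call $(u,b)$ *heavy* if $n(u,b)>n(u)/L$, and *light* otherwise. Each $u$ belongs to fewer than $L$ heavy pairs.

By Lemma 1, the first and last defects $i,j$ are both nondecreasing in $t$. The pair $(i,j)$ therefore takes at most $2\mu$ values. While it is fixed, the core is fixed and different times have different values of $b_t$. Hence at most $2\mu L$ mistakes have $(u,b_t)$ heavy.

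For the light pairs we use the usual counting of light edges on a path in a tree. An occurrence counted by $n(u,b)$ is specified by two defects $r<i\le j$ with $u=x_{i-r}^j$, and the next defect after $j$ is $j^+=j+b+1$. If $(u,b)$ is light, then
$$
n\big(x_{i-r}^{j^+}\big)\le n(u,b)\le n\big(x_{i-r}^j\big)/L.
$$
For fixed $i$, the number $n(x_{i-r}^j)$ is nonincreasing in $j$ and lies between 1 and $\mu$. Such a drop can therefore occur for at most $\log\mu/\log L$ defects $j$. Summing over $i$ gives
$$
\sum_{(u,b)\ \mathrm{light}}n(u,b)\le\frac{\mu\log\mu}{\log L}.
$$
Lemma 5 completes the proof. ∎

### 3.4 Finishing the Proof of Theorem 1

Take $q=\lceil\sqrt{\log\log m}\,\rceil$ and $L=\sqrt{\log m}$, and recall that $\mu=O(m)$. The mistakes counted in (3) and in Lemma 3 number $O(m)$. Lemma 4 contributes at most $(1+O(1/q))\,m\log m+O(m)$. Lemma 6 contributes
$$
O\big(m\sqrt{\log m}\big)+O\!\left(\frac{q\,m\log m}{\log\log m}\right).
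$$
Adding these gives the upper bound in (1).

For the lower bound, use Example 3 with $d=\lfloor\log(m/\log m)\rfloor$ and $P=m-2(2^d-1)$. The string has $m$ ones, so $m_S\le m$ for every $S$. For large $m$, SPM makes at least
$$
dP\ge(\log m-\log\log m-1)\left(m-\frac{2m}{\log m}\right)\ge m\log m-m\log\log m-3m
$$
mistakes on it. ∎

### 3.5 Construction of the Normal Sequence

We turn to Theorem 2. Fix $\alpha$ and $\lambda$, and let $p\le\frac12$ be small. Put
$$
g=\lceil1/p\rceil,\qquad G=4g,\qquad C=\left\lceil\max\left\{\frac2\alpha,\frac1{1-\alpha}\right\}\right\rceil.
$$
Note that $G\le6/p$. Let $d$ be the largest integer such that
$$
Q:=2\lambda^d\quad\text{and}\quad W:=\lceil(d+2)/\alpha\rceil\quad\text{satisfy}\quad QW\le g.
$$
For sufficiently small $p$ we have $d\ge\max\{1,\frac12\log_\lambda(1/p)\}$. These parameters are now fixed, and implied constants may depend on them.

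**Labels.** A *label* is an integer $v\in\{1,\dots,Q\}$. The largest $\lambda^d-1$ labels are *baits*. We divide them into classes $b=1,\dots,d$, where class $b$ has $(\lambda-1)\lambda^{d-b}$ members. The remaining labels, which are more than half of all labels, are *plain*. Let $\prec$ be a linear order that lists the baits first and then the plain labels in increasing order.

**Three words.** Given *offsets* $\xi,\eta,\zeta\in\{0,\dots,g-1\}$, define
$$
e(v)=2g+\eta-vW,\qquad z(v)=(1-\alpha)(g+\xi)+\alpha e(v),\qquad\tau(v)=\lfloor z(v)\rfloor.
$$
All three numbers lie in $[g,3g)$. Since $\alpha W\ge d+2$,
$$
\tau(v-1)\ge\tau(v)+d+2\qquad(2\le v\le Q). \tag{6}
$$
To a label $v$ and a bit $y$ we associate three binary words of length $G$, with positions numbered from 0.

- The *left word* has a single one, at $e(v)+y$.
- The *middle word* has a single one, at $\tau(v)$.
- The *right word* has a one at $g+\xi+b$ if $v$ is a bait of class $b$, and a one at $3g+\zeta$ if $y=1$. It has no other ones.

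By (6), the middle word determines $v$. Given $v$, each of the other two words determines $y$. Note also that $g+\xi+d<3g$.

**Lemma 7** *Choose $\xi,\eta,\zeta,v,y$ independently and uniformly, and let $\nu$ be the distribution of any one of the three words. Then $\gamma\nu(w)\le P_p(w)$ for all $w\in\{0,1\}^G$, where $\gamma=2^{-13}$.*

**Proof.** We claim that $\nu(w)\le2g^{-j}$ if $w$ has $j$ ones. Condition on $v$ and $y$. In the left and right words, each one is placed by its own uniform offset, and the two possible ones of the right word lie in disjoint ranges. For the middle word, one of $\xi,\eta$ has coefficient at least $\frac12$ in $z(v)$. When the other is fixed, at most two of its values give a prescribed $\tau(v)$. This proves the claim.

We have $p\ge1/g$, and $1-p\ge4^{-p}$ for $p\le\frac12$. Therefore $P_p(w)\ge g^{-j}4^{-pG}\ge2^{-12}g^{-j}$. ∎

**Slots.** A random *slot* is *active* with probability $\gamma$ and *passive* otherwise. An active slot carries independent uniform offsets, and produces its three words once it is given a label and a bit. A passive slot carries three fixed words. Each is drawn from $(P_p-\gamma\nu)/(1-\gamma)$ with the corresponding $\nu$, which is a probability distribution by Lemma 7. Consequently,
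$$
\text{for a random slot and uniform } (v,y), \text{ each of the three words has distribution } P_p. \tag{7}
$$
Draw independent slots numbered $0,1,2,\dots$, and an independent Bernoulli($p$) sequence $F$. The same slots and the same $F$ are used in all blocks below.

**Blocks.** For large $h$, let $\kappa=\kappa(h)$ be the least integer such that $h$ of the slots $0,\dots,\kappa-1$ are active. Put
$$
B=C\kappa G,\qquad A=\lfloor(1-\alpha)B\rfloor.
$$
The choice of $C$ gives $A\ge\kappa G$ and $B-A\ge2\kappa G$.

Assign a label $v_j$ and a bit $y_j$ to the $j$th active slot, for $1\le j\le h$. The resulting *block* has positions $0,\dots,B+\kappa G-1$, filled as follows.

1. For $0\le i<\kappa$, the left, middle and right words of slot $i$ start at $iG$, $A+iG$ and $B+iG$, respectively.
2. The *anchor* $0\,1^l\,0\,\langle h\rangle\,0$ ends at position $B-1$. Here $l=\lceil\sqrt h\,\rceil$, and $\langle h\rangle$ is the binary expansion of $h$ padded to $l-1$ bits.
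3. Each of the two remaining intervals is filled with a prefix of $F$.

*Stage $h$* is the concatenation of all $(2Q)^h$ blocks, in the lexicographic order of
$$
(v_h,v_{h-1},\dots,v_1,\ y_h,\dots,y_1), \tag{8}
$$
where labels are compared by $\prec$. The sequence $x$ is the concatenation of stages $h_0,h_0+1,\dots$, with $h_0$ chosen as follows.

Almost surely $\kappa(h)/h\to1/\gamma$. By the Borel–Cantelli lemma, almost surely the longest run of passive slots among the first $\kappa$ slots is $O(\log h)$, and so is the longest run of ones among the first $B$ symbols of $F$. Every word of an active slot contains a zero. Hence every run of ones that meets stage $h$ outside the anchors has length $O(\log h)$, even if it crosses a block boundary.

Choose $h_0$ so that, for all $h\ge h_0$, the anchor is well defined, fits between the middle and right words, and has $l$ larger than all these run lengths. A run of $l$ ones in stages $h_0,\dots,h$ can then only be the run of an anchor, and the word $\langle h\rangle$ identifies its stage. Thus
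$$
\text{up to the end of stage } h, \text{ its anchor occurs only at the anchor positions of its own blocks.} \tag{9}
$$

### 3.6 Context Steering Property

Fix a block of stage $h$, and measure positions from its beginning. Suppose its $j$th active slot is slot number $i$. The offsets and the functions $e,z,\tau$ below are those of this slot. For $1\le b\le d$, consider the time
$$
t=B+iG+g+\xi+b-1. \tag{10}
$$
At this time SPM predicts the position where a bait of class $b$ would place a one.

**Lemma 8** *If $y_j=1$, then at time (10)*
$$
\tau(v_j)+1\le s_t-A-iG\le\tau(v_j)+d+2.
$$

**Proof.** Write $e=e(v_j)$. Changing $y_j$ to 0 gives an earlier block. It differs from the current one only at $iG+e$, at $iG+e+1$, and at $B+iG+3g+\zeta>t$. The suffix starting at $iG+e+2$ has therefore occurred before.

The suffix starting at $iG+e+1$ contains the anchor. By (9), an earlier occurrence would occupy the same positions in another block of stage $h$. But this suffix determines the block. Its middle words give all the labels. The left words of the later slots give $y_{j+1},\dots,y_h$, the one at $iG+e+1$ gives $y_j$, and the right words of the earlier slots give $y_1,\dots,y_{j-1}$. So there is no earlier occurrence.

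Hence $D_t=t+1-(iG+e+2)$, and
$$
s_t=\lfloor t+1-\alpha D_t\rfloor=A+iG+\big\lfloor z(v_j)+\theta+(1-\alpha)b+2\alpha\big\rfloor,
$$
where $\theta=(1-\alpha)B-A\in[0,1)$. The lemma follows because $1\le\theta+(1-\alpha)b+2\alpha<d+2$. ∎

**Lemma 9** *If $y_j=1$ and $v_j$ is plain, then at time (10) we have $x_{t+1}=0$, and more than a fraction $1-1/\lambda$ of the markers vote for 1.*

**Proof.** Since $v_j$ is plain, $x_{t+1}=0$. By Lemma 8, the context starts inside the middle word of slot $i$, so it contains the anchor. By (9), the markers correspond to the earlier blocks of stage $h$ that agree with the current block on $[s_t,t]$.

Consider a block with labels $v'$ and bits $y'$. By Lemma 8 and (6), the one in its middle word of slot $i$ lies before $s_t$ if and only if $v'_j\ge v_j$. The block therefore agrees with the current block on $[s_t,t]$ exactly when the following three conditions hold.

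(a) $v'_{j'}=v_{j'}$ for all $j'>j$.

(b) The right words of the first $j-1$ active slots are the same in both blocks.

(c) $v'_j\ge v_j$, and $v'_j$ is not a bait of class less than $b$.

Conditions (a) and (b) do not involve $v'_j$. Each label allowed by (c) therefore occurs in the same number $U\ge1$ of agreeing blocks.

By (a) and the order (8), all agreeing blocks in which $v'_j$ is a bait precede the current block. None of those in which $v'_j$ is a plain label greater than $v_j$ precedes it. At most $U-1$ of those with $v'_j=v_j$ precede it.

The baits of class $b$ cast $(\lambda-1)\lambda^{d-b}U$ votes for 1. There are $\lambda^{d-b}-1$ baits of higher class, so the number of votes for 0 is at most
$$
(\lambda^{d-b}-1)U+U-1<\lambda^{d-b}U.
$$
This proves the lemma. ∎

### 3.7 Finishing the Proof of Theorem 2

It remains to compute frequencies along all prefixes of $x$, including those that end inside a stage.

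**Lemma 10** *Fix an integer $L\ge0$. For $0\le i<\kappa$, let $\phi_i$ be a function on the blocks of stage $h$, with values in $[0,3G]$, that depends only on the labels and bits of slots numbered at most $i+L$. Let $\Phi_h=\sum_i\phi_i$, and let $\overline\Phi_h$ be its mean over the stage. Then the sum of $\Phi_h$ over the first $N$ blocks of the stage is*
$$
N\overline\Phi_h+O\big((2Q)^h\log h\big),
$$
*uniformly in $0\le N\le(2Q)^h$.*

**Proof.** Suppose $j$ of the $h$ active slots have numbers at most $i+L$. In the order (8), their labels and bits repeat with period $Q^j2^h$, and take all values equally often in each period. The contribution of $\phi_i$ to the error is thus at most $3GQ^j2^h$. Each $j\in\{0,\dots,h\}$ arises for $O(\log h)$ indices $i$. Summing the geometric series gives the bound. ∎

A prefix $x_1^n$ that ends in stage $h>h_0$ contains all of stage $h-1$, so $n\ge(h-1)(2Q)^{h-1}$. The errors in Lemma 10, summed over all stages up to $h$, are therefore $o(n)$. So is the length $O(h)$ of an incomplete block. To find limiting frequencies, it thus suffices to compute means over the blocks of a stage.

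**Normality.** Fix a word $w$ of length $L$. For $i<\kappa-L$, let $\phi_i$ count the occurrences of $w$ that start in one of the three words of slot $i$. Put $\phi_i=0$ for the remaining $i$.

For $i<\kappa-L$, the mean of $\phi_i$ over the stage is a fixed bounded function of slots $i,\dots,i+L$. By (7) and the independence of the slots, this function has expectation $3GP_p(w)$. The ergodic theorem gives, almost surely,
$$
\overline\Phi_h=3G\kappa P_p(w)+o(h).
$$
Almost surely $F$ is $p$-normal, so each interval filled from $F$ contains $P_p(w)$ times its length, plus $o(h)$, occurrences of $w$. All other occurrences start in the anchor or within bounded distance of a bounded number of boundaries. There are $O(\sqrt h)$ of them per block.

It follows that $w$ has limiting frequency $P_p(w)$ in $x$. There are countably many words, so $x$ is almost surely $p$-normal. Fix a realization of the slots and of $F$ for which all the almost sure statements above hold.

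**Wrong votes.** Now let $\phi_i=d$ if slot $i$ is active with a plain label and bit 1, and let $\phi_i=0$ otherwise. Then $\overline\Phi_h\ge dh/4$. By Lemma 9, each block contains at least $\Phi_h$ times of the kind described in Theorem 2.

A block has length $(C+1)G\kappa$, which is asymptotic to $(C+1)Gh/\gamma$. These times therefore have lower density at least
$$
\frac{\gamma d}{4(C+1)G}\ \ge\ \frac{\gamma}{48(C+1)}\;p\log_\lambda\frac1p.
$$
The constant $c_\alpha=\gamma/(48(C+1))$ depends only on $\alpha$, and Theorem 2 is proved. ∎

## References

[1] O. Avnery, Efficient Lempel-Ziv Prediction with the Run-Length BWT, arXiv:2611.01874, 2026.

[2] D. G. Champernowne, The Construction of Decimals Normal in the Scale of Ten, *J. London Math. Soc.*, 8, 254–260, 1933.

[3] T. M. Cover, Behavior of Sequential Predictors of Binary Sequences, in *Proc. 4th Prague Conf. Information Theory, Statistical Decision Functions, Random Processes*, 263–272, 1965.

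[4] A. Ehrenfeucht and J. Mycielski, A Pseudorandom Sequence — How Random Is It? *Amer. Math. Monthly*, 99, 373–375, 1992.

[5] M. Feder, N. Merhav, and M. Gutman, Universal Prediction of Individual Sequences, *IEEE Trans. Information Theory*, 38, 1258–1270, 1992.

[6] N. J. Fine and H. S. Wilf, Uniqueness Theorems for Periodic Functions, *Proc. Amer. Math. Soc.*, 16, 109–114, 1965.

[7] P. Jacquet, W. Szpankowski, and I. Apostol, A Universal Predictor Based on Pattern Matching, *IEEE Trans. Information Theory*, 48, no. 6, 2002.

[8] L. Jordon and P. Moser, A Normal Sequence Compressed by PPM\* but not by Lempel-Ziv 78, arXiv:2009.04827, 2020.

[9] V. Kosoy, Stringological Sequence Prediction I: Efficient Algorithms for Predicting Highly Repetitive Sequences, arXiv:2603.26852, 2026.

[10] N. Littlestone, Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm, *Machine Learning*, 2, 285–318, 1988.

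[11] N. Merhav and M. Feder, Universal Prediction, *IEEE Trans. Information Theory*, 44, 2124–2147, 1998.

[12] J. Ziv and N. Merhav, On Context-Tree Prediction of Individual Sequences, *IEEE Trans. Information Theory*, 53, 1860–1866, 2007.
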